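# Short Proofs of the Lodi–Martello–Vigo Bounds for Two-Dimensional Level Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the packing by levels of rectangles, with integer sizes and fixed orientation, into a strip or into identical bins. For each problem, Lodi, Martello and Vigo gave a combinatorial lower bound computable in $O(n\log n)$ time. They proved that it dominates the LP relaxation of their model, which in turn dominates the area bound, and that its absolute worst-case ratio is $1/2$ for the strip and $1/4$ for bins. We give a short, self-contained proof of these results. The exchange argument, intermediate relaxations and repair procedures of the original proof are replaced by one pair of inequalities on partial sums, applied first to the item widths and then to the level heights.

## 1 Introduction

An instance of level packing consists of $n$ rectangular *items*, where item $j$ has *width* $w_j$ and *height* $h_j$ and may not be rotated. A *level* is a row of items of total width at most $W$, and its height is that of its tallest item. The items must be partitioned into levels, with one of two objectives:

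- in the *two-dimensional level strip packing problem* (2LSP), the sum of the level heights is minimized;
- in the *two-dimensional level bin packing problem* (2LBP), the levels are stacked in bins of height $H$, and the number of bins is minimized.

We write $OPT^s$ and $OPT^b$ for the optimal values. Throughout, the data are positive integers with $w_j\le W$ and, for 2LBP, $h_j\le H$. The items are numbered so that $h_1\ge\dots\ge h_n$.

These patterns go back to the two-stage cutting problems of Gilmore and Gomory [2]. See Iori, de Lima, Martello, Miyazawa and Monaci [3] for a survey, and Bettinelli, Ceselli and Righini [1] for an exact algorithm for 2LSP. Problem 2LSP is also known as makespan minimization on a batch processing machine (Uzsoy [7]), and as unsplittable vehicle routing on a path (see Mathieu and Zhou [6]).

Lodi, Martello and Vigo [5] compared three lower bounds, whose definitions we recall in Sections 3 and 4: the area bound $L_a$, the continuous bound $L_c$, and the combinatorial bound $L_{cut}$. Their Theorems 1–8 can be stated together as follows.

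**Main Theorem** ([5]) *Under the assumptions above, every instance of 2LSP, respectively 2LBP, satisfies*

$$L_a^s\le L_c^s\le L_{cut}^s\le OPT^s\le 2L_{cut}^s,$$

$$L_a^b\le L_c^b\le L_{cut}^b\le OPT^b\le 4L_{cut}^b,$$

*and the constants 2 and 4 are best possible. The bounds $L_{cut}^s$ and $L_{cut}^b$ are the optimal values of the cutting relaxations R(2LSP) and R(2LBP), and can be computed in $O(n\log n)$ time.*

In [5], the validity of $L_{cut}^s$ is proved by normalizing an optimal relaxed solution, cutting it into unit slices, and exchanging slices level by level. Dominance over $L_c^s$ is proved by introducing an intermediate mixed-integer relaxation and repairing a solution until it is feasible for that relaxation. The area bound is treated by matching levels with portions of a completely filled strip. The two dominance results for bins are described as extensions of these arguments. We know of no other proof of the dominance results.

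In this paper no packing is ever rearranged. We group the items according to the integer $\ell$ for which

$$(\ell-1)W<w_1+\dots+w_j\le \ell W.$$

The left inequality gives the validity of $L_{cut}^s$, the right one gives its dominance over $L_c^s$, and their difference gives the factor 2. Grouping the level heights in the same way settles 2LBP. The comparison with the area bounds follows by summing the constraints.

Several ingredients are known. The splitting bound for the strip appears, in scheduling terms, in [7]. The count in Theorem 2 is the standard count of vehicles crossing an edge in routing on trees (see Labbé, Laporte and Mercure [4]). Giving each overflowing item a level of its own, and the tight instances, are taken from [5]. Our contribution is the one-pass construction of the LP solutions in Lemma 1(a), which [5] obtains by repair, and the derivation of the results for both problems from a single grouping.

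Section 2 recalls the models. Section 3 compares their LP relaxations with the area bounds. Sections 4.1 and 4.2 treat the combinatorial bounds. No result from the literature is used in the proofs.

## 2 Mathematical Models

In the models of [5], each level is named after its item of smallest index, and each bin after its level of smallest index. Variable $y_i$ indicates that level $i$ is used, and $x_{ij}$ ($i<j$) that item $j$ lies in it. Variable $q_k$ indicates that bin $k$ is used, and $z_{ki}$ ($k<i$) that level $i$ lies in it. The constraints are

$$y_j+\sum_{i<j}x_{ij}=1\qquad (j=1,\dots,n),\tag{1}$$

$$w_iy_i+\sum_{j>i}w_jx_{ij}\le Wy_i\qquad (i=1,\dots,n),\tag{2}$$

$$q_i+\sum_{k<i}z_{ki}=y_i\qquad (i=1,\dots,n),\tag{3}$$

$$h_kq_k+\sum_{i>k}h_iz_{ki}\le Hq_k\qquad (k=1,\dots,n).\tag{4}$$

Constraints (2) and (4) of index $n$ hold automatically, and are omitted in [5].

We only need the LP relaxations, in which all variables range over $[0,1]$. Their values are

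$$Z_c^s=\min\Big\{\sum_i h_iy_i : (1),(2)\Big\},\qquad Z_c^b=\min\Big\{\sum_k q_k : (1)\text{–}(4)\Big\}.$$

## 3 Area and LP Lower Bounds

Let $A=\sum_j w_jh_j$. The *area bounds* and the *continuous bounds* are

$$L_a^s=\lceil A/W\rceil,\qquad L_a^b=\lceil A/(WH)\rceil,\qquad L_c^s=\lceil Z_c^s\rceil,\qquad L_c^b=\lceil Z_c^b\rceil.$$

**Theorem 1** *We have $L_a^s\le L_c^s$ and $L_a^b\le L_c^b$.*

**Proof** Using (1), then $h_j\le h_i$ for $j>i$ together with (2), we get

$$A=\sum_i\Big(h_iw_iy_i+\sum_{j>i}h_jw_jx_{ij}\Big)\le W\sum_i h_iy_i.$$

For 2LBP, constraints (3) and (4) also give

$$\sum_i h_iy_i=\sum_k\Big(h_kq_k+\sum_{i>k}h_iz_{ki}\Big)\le H\sum_k q_k.$$

Thus $A/W\le Z_c^s$ and $A/(WH)\le Z_c^b$. □

## 4 Combinatorial Lower Bounds

Consider a *capacity* $C$ and a list of elements with sizes $a_1,\dots,a_m\in(0,C]$. Put $S_j=a_1+\dots+a_j$ and $t=\lceil S_m/C\rceil$. For $\ell=1,\dots,t$, let *group* $\ell$ consist of the elements $j$ such that

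$$(\ell-1)C<S_j\le \ell C.\tag{5}$$

The groups divide the list into consecutive runs, and none is empty because no size exceeds $C$. We call the first element $p_\ell$ of group $\ell$ its *leader*, and the other elements its *followers*.

**Lemma 1**

*(a) The list can be packed fractionally into $t$ containers of capacity $C$ so that container $\ell$ holds the whole of $p_\ell$ and, besides it, only fractions of followers $j>p_\ell$.*

*(b) The followers in any one group fit together in one container. Hence $2t$ containers suffice to pack the list without splitting.*

**Proof** (a) Take the elements in order, and put each leader, whole, into a new container. When a follower $j$ of group $\ell$ is reached, $\ell$ containers are open, and their total free space is $\ell C-S_{j-1}$. By (5) this is at least $a_j$. Spread $j$ over that space in any way.

(b) If $j$ is the last element of group $\ell$, the followers in that group have total size $S_j-S_{p_\ell}<\ell C-(\ell-1)C=C$. The leader takes one more container. □

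### 4.1 The Bound for 2LSP

In relaxation R(2LSP), items may be cut vertically into *slices* of integer width, which are then packed by levels. The following algorithm is from [5].

**Algorithm CUT-S**

Pack the items in order, filling each level to width exactly $W$ before opening the next. When an item fits only in part, cut it and start the next level with the remainder.

No item is cut more than once, since $w_j\le W$. The bound $L_{cut}^s$ is defined as the total height of the resulting levels.

From now on, $S_j$, $t$ and $p_\ell$ refer to the list $w_1,\dots,w_n$ with capacity $W$. After packing item $j$, the algorithm has used $\lceil S_j/W\rceil$ levels. Its level $\ell$ therefore starts with all or part of item $p_\ell$, and has height $H_\ell=h_{p_\ell}$. Thus

$$L_{cut}^s=H_1+\dots+H_t,$$

which is computed in $O(n\log n)$ time by sorting and one pass through the items.

**Theorem 2** *For $\ell=1,\dots,t$, every solution of R(2LSP) has at least $\ell$ levels of height at least $H_\ell$. Consequently CUT-S is optimal for R(2LSP), and $L_{cut}^s\le OPT^s$.*

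**Proof** Items $1,\dots,p_\ell$ have height at least $H_\ell$ and, by (5), total width greater than $(\ell-1)W$. They therefore occupy at least $\ell$ levels. So the $\ell$-th tallest level has height at least $H_\ell$, and we sum over $\ell$. □

**Theorem 3** *We have $L_c^s\le L_{cut}^s$.*

**Proof** Apply Lemma 1(a) to the widths. For each leader $i$, set $y_i=1$ and let $x_{ij}$ ($j>i$) be the fraction of item $j$ in the container of $i$. Set all other variables to zero. Constraint (1) holds because every item is packed completely, and (2) because no container overflows. The objective value is the integer $\sum_\ell h_{p_\ell}=L_{cut}^s$, so $\lceil Z_c^s\rceil\le L_{cut}^s$. □

The *absolute worst-case ratio* $r(L)$ of a lower bound $L$ is the infimum of $L/OPT$ over all instances.

**Theorem 4** *We have $r(L_{cut}^s)=1/2$.*

**Proof** By Lemma 1(b), group $\ell$ fits in two levels of height at most $H_\ell$: one for its leader, and one for its followers, if any. Hence $OPT^s\le 2L_{cut}^s$.

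For tightness, let $n$ be odd and take $n$ squares of side $n+1$, with $W=2n$. No two squares share a level, whereas $t=(n+1)/2$. So $L_{cut}^s/OPT^s=(n+1)/(2n)$, which tends to $1/2$. □

### 4.2 The Bound for 2LBP

In relaxation R(2LBP), items may be sliced as before, and levels may also be cut horizontally into *sectors* of integer height. The algorithm of [5] is the following.

**Algorithm CUT-B**

Run CUT-S and stack its levels in order, filling each bin to height exactly $H$ before opening the next. When a level fits only in part, cut it and start the next bin with the remainder.

The number of bins used is

$$L_{cut}^b=\lceil L_{cut}^s/H\rceil,$$

again computable in $O(n\log n)$ time. This is also the number of groups of the list $H_1,\dots,H_t$ with capacity $H$, which we call the *level list*. As in the model, we name its elements $p_1,\dots,p_t$, so that element $i$ has size $h_i$.

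**Theorem 5** *CUT-B is optimal for R(2LBP), and $L_{cut}^b\le OPT^b$.*

**Proof** The levels of any solution of R(2LBP) with $B$ bins form a solution of R(2LSP) of total height at most $BH$. By Theorem 2, $BH\ge L_{cut}^s$, so $B\ge L_{cut}^b$. □

**Theorem 6** *We have $L_c^b\le L_{cut}^b$.*

**Proof** Keep $x$ and $y$ from the proof of Theorem 3, so that $y_i=1$ for the elements of the level list and $y_i=0$ otherwise. Apply Lemma 1(a) to the level list. For each of its $L_{cut}^b$ leaders $k$, set $q_k=1$ and let $z_{ki}$ be the fraction of element $i>k$ in the container of $k$. Set all other entries of $q$ and $z$ to zero. Constraint (3) holds because exactly the elements with $y_i=1$ are packed, each completely, and (4) because no container overflows. The objective value is $L_{cut}^b$. □

**Theorem 7** *We have $r(L_{cut}^b)=1/4$.*

**Proof** By the proof of Theorem 4, the items fit in two sets of levels, each with heights at most $H_1,\dots,H_t$. By Lemma 1(b) for the level list, each set fits in $2L_{cut}^b$ bins. Hence $OPT^b\le 4L_{cut}^b$.

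For tightness, take the squares of Theorem 4 with $H=2n$. No two share a bin, so $OPT^b=n$, whereas $L_{cut}^b=\lceil (n+1)^2/(4n)\rceil$. The ratio tends to $1/4$. □

This completes the proof of the Main Theorem.
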